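# The price of not knowing the focus in high-dimensional regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a low-dimensional linear model, one least-squares fit estimates every linear quantity of interest, or focus, at the parametric rate. The high-dimensional focused information criterion assigns this role to the desparsified Lasso. We show that no estimator can fill it, and we determine the loss. For $n$ observations, $q\ge 2n$ covariates, $s$ active coefficients and a regular design, the best worst-focus mean squared error of a single estimator is of order
$$\frac1n\cdot\frac{s\ell^2}{\ell+\log s},\qquad \ell=\frac{\log q}{\log n}.$$
This is $s/(n\log s)$ when $q$ is polynomial in $n$, whereas each focus separately can be estimated with risk of order $1/n$ if $s\log q\le\sqrt n$. The lower bound holds for every normalized design. It is attained by an oscillating transformation of the desparsified Lasso. The factor $s/\log s$ also appears for focuses that are fixed in advance, when the design is random with an unknown covariance matrix.

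*Keywords:* Desparsified estimator; Focused estimation; High-dimensional data; Minimax rate; Plug-in property.

*Running headline:* The price of not knowing the focus

## 1 Introduction

We study how well one estimator of a sparse regression vector can serve all linear focuses. The question is prompted by Gueuning and Claeskens (2017), who carry the focused information criterion (FIC) of Claeskens and Hjort (2003) over to models with more parameters than observations. Within such a model they compute one desparsified estimator, interpret it as a generalization of least squares, and insert it into whichever focus is of interest. Can any estimator be used in this way?

Suppose, for example, that an analyst publishes a coefficient vector and that its users each compute their own prediction or contrast from it. With few covariates, the least-squares vector gives each of them a minimax estimator. With at least twice as many covariates as observations, we find that some user must lose a factor of order $s/\log s$ in mean squared error, whatever vector is published. Tailoring the estimator to the focus is then necessary to obtain the right rate.

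The desparsified Lasso is due to Zhang and Zhang (2014), van de Geer et al. (2014) and Javanmard and Montanari (2014). Caner and Kock (2018) plug it into sparse contrasts. Cai and Guo (2017) give minimax results for a given linear functional, and Xie and Huang (2026) treat general loadings. Cai et al. (2021) obtain asymptotic normality for every loading by solving a new optimization problem for each one, and report that this outperforms the plug-in approach in simulations. Liang and Tan (2025) handle general loadings through one estimated precision matrix, which is assumed to be sparse.

The requirement that one estimator be rate-optimal for many functionals goes back to the plug-in property of Bickel and Ritov (2003). For sparse regression, Ben-Haim and Eldar (2010) show that exact unbiasedness is impossible in an underdetermined model. Derumigny and Schmidt-Hieber (2023) show that a small bias forces a large *total* variance. That phenomenon is also present in orthogonal designs, where plugging in costs nothing. To our knowledge, the plug-in risk was only known to lie between the risk for one functional, which is $1/n$ when $s\log q\le\sqrt n$, and the risk $s\log(q/s)/n$ for the whole vector (Raskutti et al., 2011). We show that neither bound is sharp.

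Section 2 defines the two risks that we compare. Section 3 gives a lower bound for arbitrary designs, and Section 4 constructs an estimator that attains it. Section 5 treats random designs. Section 6 summarizes the rates and their limitations. The proofs are collected in Section 7.

## 2 Model, notations and limitations of the current plug-in theory

### 2.1 Notation and framework

Consider the linear model $Y=X\gamma+\epsilon$ with $X\in\mathbb R^{n\times q}$ and $\epsilon\sim\mathcal N(0,I_n)$. The noise level is known and has been scaled to one. As in the FIC literature we write $\gamma=\delta/\sqrt n$. With $A=X/\sqrt n$,
$$Y=A\delta+\epsilon,\qquad \delta\in\mathcal D_s=\{\delta\in\mathbb R^q:\|\delta\|_0\le s\}.\tag{1}$$
On this scale the parametric rate corresponds to a bounded risk. The design is fixed until Section 5.

The columns of $A$ are $A_j$, the Fisher matrix is $J=A^\top A$, and the $e_j$ are the coordinate vectors. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|x\|_{(s)}$ for the Euclidean norm of the $s$ entries of $x$ that are largest in absolute value. Throughout, $\ell=\log q/\log n$ and $Z\sim\mathcal N(0,1)$. The symbols $\lesssim$ and $\asymp$ hide factors that depend only on the constants in the stated conditions.

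### 2.2 Focused and plug-in risks

A focus is a quantity $\mu=x^\top\delta$ with $\|x\|=1$. If the estimator may depend on the focus, the relevant risk is
$$R_{\rm foc}=\sup_{\|x\|=1}\ \inf_{\hat\mu}\ \sup_{\delta\in\mathcal D_s}\mathrm E_\delta(\hat\mu-x^\top\delta)^2 .$$
If one estimator $T$ of $\delta$ is used for all focuses, it is
$$R_{\rm plug}=\inf_T\ \sup_{\|x\|=1}\ \sup_{\delta\in\mathcal D_s}\mathrm E_\delta\{x^\top(T-\delta)\}^2=\inf_T\sup_{\delta\in\mathcal D_s}\big\|\mathrm E_\delta(T-\delta)(T-\delta)^\top\big\| .$$
In both definitions the supremum over $x$ is outside the expectation, so no simultaneous accuracy is required. If $J$ is invertible with $\|J^{-1}\|$ bounded, least squares shows that both risks are bounded.

The desparsified Lasso uses a relaxed inverse $M$ of $J$. Theorem 2 of Gueuning and Claeskens (2017) writes its error for a focus as a normal variable with variance $x^\top MJM^\top x$, plus a remainder. This does not bound $R_{\rm plug}$, for two reasons. The bound on the remainder is proportional to the dimension of the model. In addition, $MJM^\top$ has rank at most $n$ and a diagonal bounded away from zero, so its norm is at least of order $q/n$. One might hope that a better estimator removes both difficulties. The next section rules this out.

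## 3 Lower bound for an arbitrary design

The least favourable coefficients are drawn from the absolute value of the following signed measure. Its construction uses the duality between moment problems and polynomial approximation, as in Lepski et al. (1999) and Cai and Low (2011).

**Lemma 1.** *Let $1\le m\le N$ be integers and $b>0$. There is a finitely supported signed measure $\nu$ on $[-b,b]$, of total variation one, such that*
$$\int d\nu=0,\qquad \int a^k\,d\nu=0\quad(m<k\le N),\qquad g:=\int a\,d\nu\ge\frac{mb}{2eN}.$$

**Theorem 1.** *There are absolute constants $c,C>0$ such that the following holds whenever $n\ge2$, $q\ge2n$, $s\ge1$ and $\max_j\|A_j\|\le1$.*

*(i) If $\|\mathrm{Cov}_\delta(T)\|\le V$ for all $\delta\in\mathcal D_s$, then*
$$\sup_{\delta\in\mathcal D_s}\|\mathrm E_\delta T-\delta\|^2\ge c\,\frac{s\ell^2}{\ell+\log(1+V)} .$$

*(ii) $R_{\rm plug}\ge c\,s\ell^2/(\ell+\log s)$.*

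*(iii) If $t\ge2$ and $t^2\log t\le cs$, then every estimator $T$ satisfies*
$$\sup_{\|x\|=1}\ \sup_{\delta\in\mathcal D_s}\mathbb P_\delta\big(|x^\top(T-\delta)|>t\big)\ge t^{-C}.$$

By (i), keeping the bias bounded for all focuses requires a variance that is exponential in $s$. Part (iii) shows that the obstruction is not caused by rare large errors. When $s\to\infty$, it excludes any estimator for which $x^\top(T-\delta)$ is asymptotically centred normal with bounded variance, uniformly in $x$ and $\delta$. Even for $s=1$, the plug-in risk is at least of order $\log q/\log n$.

## 4 An optimal plug-in estimator

### 4.1 Conditions on the design

Let $q\ge n$, and fix $K\ge1$ and $0<\zeta\le1/2$. We work under three conditions.

**(A1)** $\max_j\|A_j\|\le K$, and $\|h\|\le K\big(\|Ah\|+\sqrt{(\log q)/n}\,\|h\|_1\big)$ for all $h\in\mathbb R^q$.

**(A2)** There is a matrix $M$ with the following two properties. Every $s\times s$ submatrix of $MJ-I_q$ has norm at most $Kn^{-\zeta}/\sqrt{\log q}$. Every row of $\Omega=MJM^\top$ is the sum of a vector of Euclidean norm at most $K$ and a vector of supremum norm at most $Kn^{-\zeta}$.

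**(A3)** $s(\log q)^2\le n^{1-2\zeta}$.

Condition (A1) is a form of the restricted eigenvalue condition. For the nodewise Lasso, the entries of $MJ-I_q$ are $O(\sqrt{(\log q)/n})$ under the usual assumptions. Since $\Omega=M+M(MJ-I_q)^\top$, this matrix satisfies (A2) if $s\log q\le n^{1/2-\zeta}$ and its rows have bounded Euclidean norm and $\ell_1$-norm $O(n^{1/2-\zeta}/\sqrt{\log q})$. No sparsity of the precision matrix is needed for some suitable $M$ to exist.

**Lemma 2.** *Let the rows of $X$ be independent $\mathcal N(0,\Sigma)$, with the eigenvalues of $\Sigma$ in a fixed compact subset of $(0,\infty)$. Under (A3), for a suitable $K$ and all large $n$, conditions (A1) and (A2) hold with probability at least $1-1/n$.*

### 4.2 Oscillating desparsified estimator

We first split the noise, as in Nemirovski (2000). Draw $\xi\sim\mathcal N(0,I_n)$ independently of the data, so that $Y'=Y+\xi$ and $Y''=Y-\xi$ are independent. With $\lambda=16K\sqrt{\log q}$, let
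$$\hat\delta\in\arg\min_{d}\ \tfrac12\|Y'-Ad\|^2+\lambda\|d\|_1,\qquad D=\hat\delta+MA^\top(Y''-A\hat\delta).$$

Next, put
$$r=\lceil2\ell/\zeta\rceil,\qquad \omega=\frac{\sqrt{\max(r,\zeta\log s)}}{2r},$$
and let $P_r$ be the Taylor polynomial of order $2r$ of the arcsine at zero. Define
$$\psi(z)=\omega^{-1}P_r(\sin\omega z),\qquad f(z)=z-\mathrm E\,\psi(z+\mathrm iZ).$$
The function $\psi$ is a finite sine series, and the expectation multiplies its term $\sin k\omega z$ by $e^{k^2\omega^2/2}$. With $\tau_j^2=2\Omega_{jj}$, our estimator is
$$T^{\rm osc}_j=\mathrm E\{\tau_jf(D_j/\tau_j)\mid Y\},\qquad j=1,\dots,q.\tag{2}$$
The conditional expectation only removes the auxiliary noise $\xi$. The risk bound below also holds without it.

The construction gives $\mathrm Ef(a+Z)=a-\psi(a)$. This function stays within $\pi/(2\omega)$ of the identity, which limits the bias of the active coordinates. It is also flat at zero to order $2r$, which almost removes the correlation between the inactive coordinates. Adding imaginary noise to obtain unbiasedness is a classical device (Stefanski, 1989). The arcsine series is used to build trigonometric approximations by van Apeldoorn et al. (2020).

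### 4.3 Theoretical results

**Theorem 2.** *Assume (A1) to (A3), and let $n$ exceed a constant that depends on $K$ and $\zeta$.*

*(i) $1\lesssim R_{\rm foc}\lesssim1+(s\log q)^2/n$.*

*(ii) For all $x\in\mathbb R^q$ and $\delta\in\mathcal D_s$,*
$$\mathrm E_\delta\{x^\top(T^{\rm osc}-\delta)\}^2\lesssim\big(s\|x\|_{(s)}^2+s^\zeta\|x\|^2\big)\frac{\ell^2}{\ell+\log s}.$$

*(iii) If $q\ge2n$, then*
$$R_{\rm plug}\asymp\frac{s\ell^2}{\ell+\log s}.$$

Part (i) is known in substance (Cai et al., 2021) and is included as the benchmark. Its uniformity in $x$ rests on the quotient property used by Wojtaszczyk (2010).

Gueuning and Claeskens (2017) observe numerically that desparsification overtakes least squares as the model size approaches $n$. At that boundary a different exponent appears.

**Corollary 1.** *Let $X$ be $n\times n$ with independent standard normal entries, and let $s\to\infty$ with $s\le\sqrt n$. With probability tending to one, the plug-in risk given $X$ satisfies $R_{\rm plug}\asymp(s/\log s)^{2/3}$.*

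## 5 Random design and focuses fixed in advance

The unfavourable focus in Theorem 1 may depend on the design matrix. We now remove this possibility.

Let the rows of $X$ be independent $\mathcal N(0,\Sigma)$, independent of $\epsilon$, with the eigenvalues of $\Sigma$ in $[1/2,2]$. Let $\delta\in\mathcal D_s$ with $\|\delta\|^2\le n$. Define $R^{\rm rand}_{\rm foc}$ and $R^{\rm rand}_{\rm plug}$ as in Section 2.2, with the expectation taken over $(X,Y)$ and the innermost supremum over $(\delta,\Sigma)$.

If $\Sigma$ is known, plugging in causes no difficulty. The estimator $\Sigma^{-1}A^\top Y$ is unbiased, and its covariance matrix $(1+\gamma^\top\Sigma\gamma)\Sigma^{-1}+\gamma\gamma^\top$ has norm at most $7$.

**Theorem 3.** *Let $\Sigma$ be unknown, $s^4\le n$, and $n^2\le q\le n^{C_0}$ for a fixed $C_0$. For all large $n$,*
$$R^{\rm rand}_{\rm foc}\lesssim1,\qquad R^{\rm rand}_{\rm plug}\asymp\frac{s}{\log(es)} .$$
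*The lower bound holds for every $q\ge n^2$.*

Knowing either the focus or $\Sigma$ thus gives the parametric rate, and knowing neither costs a factor $s/\log(es)$. The proof is a dichotomy. An estimator that reacts weakly to small marginal correlations is biased along the signal. An estimator that reacts fully to them is biased along a dense direction confounded with a hidden signal. Confounding priors for a single coefficient are used by Cai and Guo (2017). Here the confounded direction is hidden as well.

## 6 Extensions and discussion

Table 1 collects the rates.

| Design | Focus known | One estimator for all focuses |
|---|---|---|
| Fixed, $q\le n/2$ | $1$ | $1$ |
| Fixed, $q=n$ | $1$ | $(s/\log s)^{2/3}$ |
| Fixed, $2n\le q\le n^{C_0}$ | $1$ | $s/\log s$ |
| Random, $\Sigma$ known | $1$ | $1$ |
| Random, $\Sigma$ unknown, $n^2\le q\le n^{C_0}$ | $1$ | $s/\log s$ |

*Table 1: Order of the minimax risk for $x^\top\delta$ when $s\to\infty$ and $s^4\le n$. The fixed designs are typical standard Gaussian matrices.*

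A family of estimators $\hat\mu_x$ that is linear in $x$ has the form $x^\top T$. When $q\ge2n$ and $s\to\infty$, a method that attains the parametric rate for every focus must therefore be nonlinear in the focus. This supports the principle behind the FIC, although we make no claim about the risk of the estimator that the FIC selects.

The phenomenon does not rely on large coefficients. Taking $b=m=1$ and $N$ a large multiple of $\log(es)$ in the proof of Theorem 1 gives a plug-in risk of order at least $s/\log^2(es)$ under the restriction $\|\delta\|_\infty\le1$. This covers the local misspecification framework of Gueuning and Claeskens (2017).

Several questions remain open. The estimator (2) uses $s$ and the noise level. It is explicit once $M$ is given, but we have no efficient way to find $M$ for an arbitrary dense $\Sigma^{-1}$. We have not described the whole transition between $q=n/2$ and $q=2n$. For random designs, we have not determined the rate outside the range of Theorem 3 or proved an analogue of Theorem 1(iii).

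## 7 Proofs

### 7.1 Proofs for Theorem 1

*Proof of Lemma 1.* Let $P$ lie in the span of $a,a^{m+1},\dots,a^N$, with $|P|\le1$ on $[-b,b]$. Bernstein's lemma on the growth of polynomials gives, for complex $z$,
$$|P(bz)|\le\max_\pm\big|z\pm\sqrt{z^2-1}\big|^N\le\big(|z|+\sqrt{1+|z|^2}\big)^N\le e^{N|z|}.$$
Thus $|P|\le e^m$ on the circle of radius $mb/N$. By Cauchy's estimates, the term of degree $k$ of $P$ has modulus at most $e^{m-k}$ at $a_0=mb/(eN)\le b$. Hence
$$|P'(0)|a_0\le1+\sum_{k>m}e^{m-k}\le2 .$$

The functional $P\mapsto P'(0)$ therefore has norm at most $2/a_0$ on this finite-dimensional space. It is consequently a finite combination of point evaluations whose absolute coefficients sum to at most $2/a_0$. Take the odd part of the corresponding measure. This preserves its odd moments, cancels its even moments and does not increase its total variation. Normalizing gives $\nu$. □

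*Proof of Theorem 1(i) and (ii).* We may assume $V\ge1$. Take $\nu$ from Lemma 1 with $b=\sqrt N/3$, so that $g\ge m/(17\sqrt N)$. The integers $m$ and $N$ are chosen below.

Let $j_1,\dots,j_s$ be uniform on $\{1,\dots,q\}$ and let $a_1,\dots,a_s$ have law $|\nu|$, all independently. Put $\delta=\sum_ia_ie_{j_i}$ and $\delta^-=\delta-a_1e_{j_1}$. Both belong to $\mathcal D_s$. Write
$$B(\delta)=\mathrm E_\delta T-\delta,\qquad \bar B(j,a)=\mathrm E\,B(\delta^-+ae_j).$$
The centred conditional expectations of $B(\delta)$ given the different pairs $(j_i,a_i)$ are orthogonal. Bessel's inequality, Jensen's inequality and $\int d\nu=0$ give
$$\mathrm E\|B(\delta)\|^2\ge\frac sq\sum_j\int\|\bar B(j,a)-\mathrm EB(\delta)\|^2\,d|\nu|\ge\frac sq\sum_j\Big\|\int\bar B(j,a)\,d\nu\Big\|^2.\tag{3}$$

Put $G=T(A\delta^-+\epsilon)-\delta^-$ and $L_{j,a}=\exp(aA_j^\top\epsilon-a^2\|A_j\|^2/2)$. A Gaussian change of measure gives
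$$\bar B(j,a)=\mathrm E(GL_{j,a})-ae_j.\tag{4}$$
Expand $L_{j,a}=\sum_ka^kH_{j,k}(\epsilon)/k!$ in Hermite polynomials. The $H_{j,k}$ have degree $k$, are orthogonal in $k$, and satisfy $\mathrm EH_{j,k}^2=k!\|A_j\|^{2k}$. By Lemma 1,
$$\int L_{j,a}\,d\nu=P_j^*+Q_j,$$
where $P_j^*$ is a centred polynomial in $\epsilon$ of degree at most $m$, and $Q_j$ is centred with
$$\mathrm EQ_j^2\le\sum_{k>N}\frac{(b\|A_j\|)^{2k}}{k!}\le9^{-N}e^{N\|A_j\|^2}\le e^{-N}.\tag{5}$$
Conditioning on $\delta^-$ and using the covariance bound, we get $\|\mathrm E(GQ_j)\|\le\sqrt V e^{-N/2}$. Let $\Gamma$ be the $q\times q$ matrix with columns $\mathrm E(GP_j^*)$. Then (3) and (4) imply
$$\sup_\delta\|B(\delta)\|\ge\sqrt s\,\Big\{q^{-1/2}\|\Gamma-gI_q\|_F-\sqrt V e^{-N/2}\Big\}.\tag{6}$$
So far we have not used $q\ge2n$.

Now choose
$$m=\max\Big\{1,\Big\lfloor\frac{\log(q/2)}{\log(n+1)}\Big\rfloor\Big\}\asymp\ell,\qquad N=m+20+\lceil2\log V\rceil .$$
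The centred polynomials of degree at most $m$ form a space of dimension $\binom{n+m}m-1\le(n+1)^m-1\le q/2$. The columns of $\Gamma$ lie in a linear image of this space. (A similar dimension count underlies the rank bound of Alon, 2009.) The kernel of $\Gamma$ thus has dimension at least $q/2$, and $\|\Gamma-gI_q\|_F\ge g\sqrt{q/2}$.

Since $e^{N/2}\ge\max(N,e^{10}V)$, we have $e^N\ge85^2VN$, so that
$$\sqrt Ve^{-N/2}\le g/5.\tag{7}$$
By (6), $\sup_\delta\|B(\delta)\|^2\ge sg^2/4\gtrsim sm^2/N$. This proves (i).

For (ii), let $V$ be the maximal plug-in risk of $T$. It bounds both the covariance and the squared bias. If $V>s\ell^2$ there is nothing to prove. Otherwise $\log(1+V)\le\log s+2\ell$, and (i) applies. □

Part (iii) needs a truncation lemma of Maurey–Nikishin type. We prove it by Gaussian rounding, as used by Depersin and Lecué (2022).

**Lemma 3.** *Suppose that a random vector $\Phi$ satisfies $\mathbb P(|x^\top\Phi|>t)\le\alpha$ for all unit vectors $x$, where $t,\alpha>0$. Then there is a weight $w=w(\Phi)\in[0,1]$ with $\mathrm Ew\ge1-4\alpha$ and $\|\mathrm E(w\Phi\Phi^\top)\|\le17t^2$.*

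*Proof.* Let $\Xi$ be positive semidefinite with trace one, and let $z\sim\mathcal N(0,\Xi)$ be independent of $\Phi$. Given $\Phi$ with $\Phi^\top\Xi\Phi>16t^2$, the event $|z^\top\Phi|>t\|z\|$ has probability at least
$$\mathbb P(|Z|>1/2)-\mathbb P(\|z\|>2)\ge0.61-0.25>1/3.$$
Its unconditional probability is at most $\alpha$. Hence $\mathbb P(\Phi^\top\Xi\Phi>16t^2)\le3\alpha$.

Choose $R$ with $\mathbb P(\|\Phi\|>R)\le\alpha$. Consider the weights with $\mathrm Ew\ge1-4\alpha$ that vanish when $\|\Phi\|>R$. The corresponding matrices $\mathrm E(w\Phi\Phi^\top)$ form a bounded convex set. For each $\Xi$, the indicator of $\{\Phi^\top\Xi\Phi\le16t^2,\ \|\Phi\|\le R\}$ yields a member whose inner product with $\Xi$ is at most $16t^2$. By the minimax theorem, the closure of the set contains a matrix of norm at most $16t^2$. □

*Proof of Theorem 1(iii).* Suppose that all the probabilities are at most $\alpha=t^{-C}$. Put $V=17t^2$, $m=1$ and $N=21+\lceil2\log V\rceil\asymp\log t$, so that (7) holds. For each of the finitely many parameters involved in the prior, let $w_\delta$ be the weight from Lemma 3 for $T-\delta$ under $\mathbb P_\delta$. We repeat the preceding proof with
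$$B(\delta)=\mathrm E_\delta\{w_\delta(T-\delta)\},\qquad G=w_{\delta^-}(T-\delta^-).$$
Then $\|B(\delta)\|^2\le V$ and $\|\mathrm E\,GG^\top\|\le V$. The only change is that (4) now holds up to an error.

To bound it, fix $\delta^-$ and $\delta^+=\delta^-+ae_j$. Denote the corresponding weights and expectations by $w^\pm$ and $\mathrm E^\pm$, and put $L=d\mathbb P_{\delta^+}/d\mathbb P_{\delta^-}$. The error is
$$\mathrm E^+\{w^+(1-w^-)(T-\delta^+)\}-\mathrm E^-\{Lw^-(1-w^+)(T-\delta^-)\}+ae_j\,\mathrm E^+(1-w^+w^-).$$
By the Cauchy–Schwarz inequality, its norm is at most
$$\sqrt{V\,\mathrm E^+(1-w^-)}+\sqrt{V\,\mathrm E^+\{L(1-w^+)\}}+b\{4\alpha+\mathrm E^+(1-w^-)\}.$$
Since $\mathrm E^-L^k\le e^{k(k-1)b^2/2}$, we have
$$\mathrm E^+(1-w^-)\le2e^{b^2/2}\sqrt\alpha,\qquad \mathrm E^+\{L(1-w^+)\}\le2e^{3b^2/2}\sqrt\alpha .$$
As $b^2\lesssim\log t$, the error is at most $t^{C'}\alpha^{1/4}$ for an absolute constant $C'$. This is at most $g/4$ if $C$ is large.

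Subtracting this amount inside the braces in (6) gives
$$V\ge sg^2\big(2^{-1/2}-\tfrac15-\tfrac14\big)^2\gtrsim s/\log t .$$
For small $c$, this contradicts $t^2\log t\le cs$. □

### 7.2 Proofs for Theorem 2

*Proof of Lemma 2.* Theorem 1 of Raskutti et al. (2010) states that, with probability at least $1-c'e^{-cn}$,
$$\|Ah\|\ge\tfrac14\|\Sigma^{1/2}h\|-9\max_j\Sigma_{jj}^{1/2}\sqrt{(\log q)/n}\,\|h\|_1\quad\text{for all }h.$$
Together with chi-squared tail bounds for the columns, this gives (A1).

Take $M=\Sigma^{-1}$. For unit vectors $u$ and $u'$, the quantity $u^\top(MJ-I_q)u'$ is an average of $n$ independent centred variables with bounded subexponential norm. Apply Bernstein's inequality and a union bound over $1/4$-nets of the $s$-sparse unit spheres, which have at most $(9q)^s$ points in total. With probability $1-O(q^{-2})$, all $s\times s$ submatrices then have norm $O(\sqrt{s(\log q)/n})$. In the same way, all entries of $\Omega-\Sigma^{-1}$ are $O(\sqrt{(\log q)/n})$. Under (A3), these two bounds give (A2). □

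*Proof of Theorem 2.*

**The Lasso.** Put $h=\hat\delta-\delta$, $\epsilon'=\epsilon+\xi$ and $\epsilon''=\epsilon-\xi$, and let $S_0$ be the support of $\delta$. The event $\mathcal G=\{\|A^\top\epsilon'\|_\infty\le\lambda/2\}$ fails with probability at most $2q^{-15}$. The definition of $\hat\delta$ gives
$$\tfrac12\|Ah\|^2+\lambda\|h_{S_0^c}\|_1\le\epsilon'^\top Ah+\lambda\|h_{S_0}\|_1 .$$
We always have $\epsilon'^\top Ah\le\|\epsilon'\|^2+\|Ah\|^2/4$. If $\mathcal G$ holds, or if $\|\epsilon'\|^2\le\lambda\|h_{S_0}\|_1$, it follows that $\|h\|_1\le4\sqrt s\|h\|$ and $\|Ah\|^2\le8\lambda\sqrt s\|h\|$. By (A1) and (A3), we then have $\|h\|\le2K\|Ah\|$, so that
$$\|h\|+\|h\|_1/\sqrt s\lesssim\sqrt{s\log q}.\tag{8}$$
In the remaining case $\|h\|_1\le3\|\epsilon'\|^2/\lambda$. Thus $\mathrm E\|h\|_1^4\lesssim n^4$, and the Cauchy–Schwarz inequality yields
$$\mathrm E\{(1+\|h\|_1^2)1_{\mathcal G^c}\}\lesssim q^{-1},\qquad \mathrm E\|h\|_1^2\lesssim s^2\log q.\tag{9}$$

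**Part (i).** The right-hand side of the second inequality in (A1) is the support function of the compact convex set
$$\big\{A^\top w+z:\ \|w\|\le K,\ \|z\|_\infty\le K\sqrt{(\log q)/n}\big\}.$$
Every unit vector $x$ therefore has such a representation. The estimator $x^\top\hat\delta+w^\top(Y-A\hat\delta)$ has error $w^\top\epsilon+z^\top h$, and (9) gives the upper bound. Averaging over $\xi$ does not increase the risk. The submodel $\delta\in\mathbb Re_1$ gives $R_{\rm foc}\ge K^{-2}$.

**The transformation.** The coefficients of $P_r$ are nonnegative and sum to at most $\pi/2$. Hence $|\psi|\le\pi/(2\omega)$ on $\mathbb R$, and for real $z$,
$$|f(z)-z|\le\frac{\pi}{2\omega}\,\mathrm E\cosh^{2r}(\omega Z).$$
If $r\ge\zeta\log s$, the expectation is at most $\mathrm Ee^{Z^2/4}=\sqrt2$. Otherwise it is at most $\mathrm Ee^{2r\omega|Z|}\le2s^{\zeta/2}$. Moreover,
$$\omega^{-2}\asymp\frac{\ell^2}{\ell+\log s}\ge\frac1{\log(es)}.$$
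With $v=2+2\pi^2s^\zeta\omega^{-2}$, we obtain
$$\sup_a\mathrm E\{f(a+Z)-a\}^2\le v\lesssim s^\zeta\omega^{-2}.\tag{10}$$

Let $F(a)=\mathrm Ef(a+Z)=a-\psi(a)$. The coefficients of $f(a+Z)$ in the orthonormal Hermite basis are $\varphi_k(a)=F^{(k)}(a)/\sqrt{k!}$. Since $\arcsin(\sin\omega a)=\omega a$ near zero, $\varphi_k(0)=0$ for $k\le2r$. Taylor's formula for the entire function $F$ gives, for $k\le r$,
$$\varphi_k(a)=\sum_{i>2r}\varphi_i(0)\binom ik^{1/2}\frac{a^{i-k}}{\sqrt{(i-k)!}} .$$
Put $\eta=n^{-\zeta/2}/2$, so that $(2\eta)^r\le1/q$, and take $n$ so large that $\eta\le1/4$. We apply the Cauchy–Schwarz inequality with $\sum_i\varphi_i(0)^2\le v$ and $2(i-k)\ge i$. For $|a|\le\eta$, this gives
$$\sum_{k\le r}\varphi_k(a)^2\le v\sum_{i>2r}(2\eta)^i\le v/q.\tag{11}$$

**Part (ii).** By Jensen's inequality it suffices to consider $T_j=\tau_jf(D_j/\tau_j)$. By (A2), $\Omega_{jj}\le2K$ and $1/2\le(MJ)_{jj}\le K\Omega_{jj}^{1/2}$, so that $\tau_j\asymp1$. We have
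$$D=\delta+\Delta+MA^\top\epsilon'',\qquad\Delta=(I_q-MJ)h.$$
The entries of $MJ-I_q$ are bounded, so $\mathrm E(\|T-\delta\|^2\mid Y')\lesssim q(v+\|h\|_1^2)$. By (9), the event $\mathcal G^c$ contributes $O(v\|x\|^2)$ to the risk.

From now on we condition on a value of $Y'$ in $\mathcal G$. The variables $D_j/\tau_j$ are jointly normal with means $a_j=(\delta_j+\Delta_j)/\tau_j$, unit variances and correlations $\rho_{jl}=2\Omega_{jl}/(\tau_j\tau_l)$. Mehler's formula reads
$$\mathrm E\{f(D_j/\tau_j)f(D_l/\tau_l)\}=\sum_{k\ge0}\rho_{jl}^k\,\varphi_k(a_j)\varphi_k(a_l).\tag{12}$$

Split $h$ into blocks of size $s$ in decreasing order of magnitude. The Euclidean norms of the blocks sum to at most $\|h\|+\|h\|_1/\sqrt s$. Hence (A2) and (8) give $\|\Delta\|_{(s)}\lesssim\sqrt s\,n^{-\zeta}$. Let $S$ consist of $S_0$ and the indices of the $s$ largest $|\Delta_j|$. Then, for large $n$,
$$|S|\le2s,\qquad\|\Delta_S\|^2\lesssim sn^{-2\zeta}\lesssim s\omega^{-2},\qquad|a_j|\le\eta\quad(j\notin S).$$

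Consider first the coordinates in $S$. Their biases are $\Delta_j-\tau_j\psi(a_j)$, and the squares of these sum to $O(s\omega^{-2})$. For $k\ge1$, condition (A2) gives
$$\sum_{l\in S}|\rho_{jl}|^k\lesssim\sqrt s+sn^{-\zeta}\lesssim s^{1-\zeta}.$$
By (10) and (12), the covariance matrix of $T_S$ has norm $O(s^{1-\zeta}v)=O(s\omega^{-2})$. Thus $x_S^\top(T-\delta)_S$ has second moment $O(s\omega^{-2}\|x\|_{(s)}^2)$.

Outside $S$ we have $\delta_j=0$. By (A2), the entries exceeding $2\eta$ in absolute value in any row of $\rho$ have a bounded sum of squares. For $k>r$, the matrix $(\rho_{jl}^k)$ therefore has absolute row sums $O(1)+q(2\eta)^r=O(1)$. For $k\le r$ its norm is at most $q$. By (10), (11) and (12), the second moment of $x_{S^c}^\top T_{S^c}$ is at most a constant times
$$\sum_{j\notin S}x_j^2\Big\{q\sum_{k\le r}\varphi_k(a_j)^2+\sum_{k>r}\varphi_k(a_j)^2\Big\}\lesssim v\|x\|^2 .$$
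This proves (ii).

**Part (iii).** Combine (ii) with Theorem 1(ii), applied to $A/K$. □

*Proof of Corollary 1.* Put $\kappa=(s/\log s)^{1/3}$ and $k=\lceil n/\kappa\rceil$. By Szarek (1991), for $k\le n/2$ the $k$-th smallest singular value of $A$ lies in $[c_1k/n,c_2k/n]$ with probability at least $1-Ce^{-ck^2}$, for absolute constants. We work on this event and on the event of Lemma 2 with $\zeta=1/5$.

For the lower bound, rescale $A$ by a constant so that its columns have norm at most one. Suppose that $T$ has plug-in risk at most $V=c_0\kappa^2$. If $c_0$ is small, $k$ singular values of $A$ are at most $1/(2\sqrt V)$. Apply (6) with $m=1$ and $N=\lceil4\log s\rceil$. Here $P_j^*=gA_j^\top\epsilon$, so $\Gamma=g\,\mathrm E(G\epsilon^\top)A$, where $\|\mathrm E(G\epsilon^\top)\|\le\sqrt V$. Evaluating on the $k$ corresponding right singular vectors gives $\|\Gamma-gI_n\|_F^2\ge g^2k/4$. Since $\sqrt Ve^{-N/2}=o(g/\sqrt\kappa)$, inequality (6) yields $V\gtrsim sg^2/\kappa\gtrsim\kappa^2$, with a constant that does not depend on $c_0$. This is a contradiction for small $c_0$.

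For the upper bound, let $\Pi$ project on those $k$ singular vectors, and use
$$(I_n-\Pi)A^{-1}Y+\Pi T^{\rm osc}.$$
The first term estimates $(I_n-\Pi)\delta$ without bias and with covariance of norm $O(\kappa^2)$. The range of $\Pi$ is uniformly distributed. Concentration on the sphere and a union bound over nets show that, with probability tending to one,
$$\|\Pi u\|^2\lesssim(k+s\log n)/n\lesssim1/\kappa$$
for all $s$-sparse unit vectors $u$. Equivalently, $\|\Pi x\|_{(s)}^2\lesssim1/\kappa$ for all unit $x$. Theorem 2(ii), applied to $\Pi x$, bounds the risk of the second term by a constant times $(s/\kappa+s^{1/5})/\log s\lesssim\kappa^2$. □

### 7.3 Proofs for Theorem 3

**Lemma 4.** *If $X$ has independent standard normal entries and $\|u\|\|u'\|\le n/4$, then*
$$u^\top u'\le\log\mathrm E\exp(u^\top Ju')\le u^\top u'+2\|u\|^2\|u'\|^2/n .$$

*Proof.* The expectation equals $\{(1-y_+)(1-y_-)\}^{-n/2}$ with $y_\pm=(u^\top u'\pm\|u\|\|u'\|)/n$. Use $0\le-\log(1-y)-y\le y^2$ for $|y|\le1/2$. □

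*Proof of Theorem 3.*

**Upper bounds.** Take $\zeta=1/4$ and $K$ from Lemma 2. If $X$ satisfies (A1) and (A2), let $M$ be the first rational matrix, in a fixed enumeration, that satisfies (A2) with $2K$. This choice depends only on $X$, and we use the estimators of Theorem 2. Otherwise we estimate by zero. The second case has probability at most $1/n$ and loss at most $n$.

**Set-up for the lower bound.** Let $V$ be the maximal plug-in risk of $T$. We may assume $V\le s$. Choose disjoint index sets $I_1,I_2$ of size $q_0=s\lfloor n^2/(2s)\rfloor\ge n^2/4$, and divide each into $s$ equal groups. Let $\mathrm E_0$ refer to $(\delta,\Sigma)=(0,I_q)$. All likelihood ratios are taken with respect to this law. Define
$$U_j=A_j^\top Y,\qquad\bar\kappa=\frac1{q_0}\sum_{j\in I_2}\mathrm E_0(T_jU_j),$$
and note that $\mathrm E_0U_j^2=1$ and $\mathrm E_0T_j^2\le V$.

**The case $\bar\kappa\le1/2$.** Keep $\Sigma=I_q$. Take $\nu$ from Lemma 1 with $m=1$, $N=21+\lceil2\log s\rceil$ and $b=\sqrt N/3$. Then (7) holds, $g^2\gtrsim1/\log(es)$ and $e^{b^2}\lesssim s^{2/9}$. Independently in each group of $I_2$, give one uniformly chosen coordinate a value drawn from $|\nu|$.

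Let $L_\delta$ be the likelihood ratio of $(\delta,I_q)$. Let $\bar L_{j,a}$ be its prior mean, given that coordinate $j$ is chosen and has value $a$. The argument for (3), keeping only coordinate $j$ in the $j$-th term, gives
$$V\ge\frac s{q_0}\sum_{j\in I_2}\Big[\int\{\mathrm E_0(T_j\bar L_{j,a})-a\}\,d\nu\Big]^2.\tag{13}$$

We compare $\bar L_{j,a}$ with $L_{ae_j}$. We have $\mathrm E_0(L_uL_{u'})=\mathrm E_0\exp(u^\top Ju')$. Two independent draws $d,d'$ of the other $s-1$ groups satisfy $\mathrm Ee^{d^\top d'}\le\exp(s^2e^{b^2}/q_0)$. Expanding the square and using Lemma 4, we obtain
$$\mathrm E_0(\bar L_{j,a}-L_{ae_j})^2\le e^{a^2}\Big\{e^{s^2e^{b^2}/q_0+2s^2b^4/n}-2+e^{2b^4/n}\Big\}\lesssim\frac{s^{5/2}}n .$$
Replacing $\bar L_{j,a}$ by $L_{ae_j}$ thus changes each bracket in (13) by $O(\sqrt{s^{7/2}/n})=O(n^{-1/16})$. This is at most $g/20$ for large $n$.

As in (5), $\int L_{ae_j}\,d\nu=gU_j+Q_j$, where Lemma 4 gives
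$$\mathrm E_0Q_j^2\le9^{-N}\mathrm E_0e^{N\|A_j\|^2}\le9^{-N}e^{N+2N^2/n}\le e^{-N}.$$
By (7), each bracket in (13) is therefore within $g/4$ of $g\{\mathrm E_0(T_jU_j)-1\}$. The average of the brackets is at most $-g/4$, so $V\ge sg^2/16\gtrsim s/\log(es)$.

**The case $\bar\kappa>1/2$.** Let $\delta$ have one entry $\pm1$ in each group of $I_1$, with independent uniform positions and signs. Independently, let $x$ have uniform random entries $\pm q_0^{-1/2}$ on $I_2$ and zeros elsewhere. Generate the rows of $X$ by applying $I_q+x\delta^\top/(4\sqrt s)$ to standard normal vectors. The eigenvalues of $\Sigma$ lie in $[9/16,25/16]$, and $x^\top\delta=0$.

The columns outside $I_2$ are standard normal. Given these columns, $Y$ and the columns $X_j$, $j\in I_2$, are independent normal vectors with identity covariance and respective means $A\delta$ and $\frac14\sqrt{n/s}\,x_jA\delta$. Let $L_{\delta,x}$ be the likelihood ratio, and let $W\in\mathbb R^{I_2}$ be the prior mean of $x_{I_2}L_{\delta,x}$. The risk bound for the focus $x$ gives
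$$|\mathrm E_0(T_{I_2}^\top W)|\le\sqrt V.\tag{14}$$
Under $(\delta,x)$, the mean of $U_j$ is $x_j\sqrt s/4$. Hence $\mathrm E_0(W_jU_j)=c_n:=\sqrt s/(4q_0)$. We claim that
$$\mathrm E_0\|W-c_nU_{I_2}\|^2=\mathrm E_0\|W\|^2-\frac s{16q_0}\lesssim\frac{s^3}{nq_0}.\tag{15}$$
Since $\mathrm E_0\|T_{I_2}\|^2\le q_0V$, inequalities (14) and (15) give
$$\frac{\sqrt s}8\le\frac{\sqrt s\,\bar\kappa}4=c_n\mathrm E_0(T_{I_2}^\top U_{I_2})\lesssim\sqrt V\big(1+\sqrt{s^3/n}\big).$$
Thus $V\gtrsim s$, and it only remains to prove (15).

Let $(\delta',x')$ be an independent copy of $(\delta,x)$. With a standard normal design, put
$$u=\frac{n\,x^\top x'}{16s},\qquad\Lambda=\delta^\top J\delta',\qquad\chi=\delta^\top\delta'.$$
The variables $u$ and $\Lambda$ are independent and symmetric. The formula for the inner product of Gaussian likelihood ratios therefore gives
$$\mathrm E_0\|W\|^2=\mathrm E\{x^\top x'\,e^{(1+u)\Lambda}\}=\frac{16s}n\,\mathrm E\{u\sinh(u\Lambda)\sinh\Lambda\}.\tag{16}$$
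Write $\bar u=1+|u|$. The inequalities $|\sinh y|\le|y|\cosh y$ and $\cosh y\le1+y^2e^{|y|}$ show that
$$u\sinh(u\Lambda)\sinh\Lambda\le u^2\Lambda^2\cosh(\bar u\Lambda)\le u^2\Lambda^2+u^2\bar u^2\Lambda^4e^{\bar u|\Lambda|}.\tag{17}$$
Direct calculation gives
$$\mathrm Eu^2=\frac{n^2}{256s^2q_0},\qquad\mathrm E\Lambda^2=\frac{s^2}n+\Big(1+\frac1n\Big)\frac{s^2}{q_0}=\frac{s^2}n+O\Big(\frac{s^4}{n^2}\Big).$$

For the last term of (17), condition on $(\delta,\delta',u)$. Lemma 4 gives $\mathrm Ee^{y(\Lambda-\chi)}\le e^{2y^2s^2/n}$ for $|y|s\le n/4$. Taking $y=\pm\sqrt n/s$ shows that $\mathrm E(\Lambda-\chi)^8\lesssim s^8/n^4$. Since $s|u|\le n/16$, we may also take $y=\pm2\bar u$, which shows that $\mathrm Ee^{2\bar u|\Lambda-\chi|}\lesssim e^{s|u|}$. The Cauchy–Schwarz inequality and $|\chi|\le s$ now yield
$$\mathrm E\big(\bar u^2\Lambda^4e^{\bar u|\Lambda|}\mid\delta,\delta',u\big)\lesssim\big(\chi^4+s^4/n^2\big)e^{|\chi|}e^{4s|u|}.$$

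The variable $su$ is a Rademacher sum with variance at most $1/64$, so $\mathrm E(u^2e^{4s|u|})\lesssim\mathrm Eu^2$. The integer $|\chi|$ is independent of $u$ and is bounded by a binomial variable with parameters $s$ and $s/q_0$. Hence $\mathrm E(\chi^4e^{|\chi|})\le\mathrm Ee^{5|\chi|}-1\lesssim s^2/q_0$ and $\mathrm Ee^{|\chi|}\lesssim1$. The last term of (17) thus has expectation $O(s^4n^{-2}\,\mathrm Eu^2)$.

Substituting in (16), we obtain
$$\mathrm E_0\|W\|^2\le\frac{16s}n\cdot\frac{n^2}{256s^2q_0}\Big\{\frac{s^2}n+O\Big(\frac{s^4}{n^2}\Big)\Big\}=\frac s{16q_0}+O\Big(\frac{s^3}{nq_0}\Big),$$
which is (15). □
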